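# ABSURDIST with constant parameters and no external similarity cannot converge quickly to a matching of random graphs

Claude

*Autonomous unpublished manuscript*

ABSURDIST [2, 3] seeks a translation between two systems of $n$ concepts by iterating on an $n\times n$ correspondence matrix, in the hope that it approaches a permutation matrix. The report [1] showed that the iteration climbs a quadratic energy. It also proved geometric convergence to the matrix of an isomorphism from nearby starts, when the ratio $\chi/\beta$ of inhibition to excitation is large enough. It regards the many local maxima as the algorithm's chief difficulty. Two questions remain:

- How long does a single run take from a start that carries no information about the answer?
- Can a good choice of parameters make it fast, at least on typical systems?

We consider the algorithm with its original damping, no external similarity, and a learning rate that keeps the entries in $[0,1]$. The start is either uniformly random or constant with entries in $(0,3/5]$. Our main result concerns two random graphs of edge density $1/2$, which may be isomorphic, correlated or independent. With probability tending to 1, **every** constant choice of parameters has one of two outcomes. Either the iteration does not converge to a permutation matrix, or it stays at entrywise distance more than $1/4$ from all permutation matrices for
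$$\exp\big(\Omega(\sqrt{n/\log n})\big)$$
steps. In the range $\chi/\beta>n-2$, where [1] guarantees local convergence to an isomorphism, the bound is $\exp(\Omega(n/\log n))$. So the local results of [1] cannot be extended to a polynomial running time, although isomorphism of random graphs is an easy problem [4].

Exponential lower bounds are known for symmetric networks [5], gradient descent [6] and multiplicative weights [7], each on instances designed for the purpose. Closest in spirit is Shamir's bound for deep scalar linear networks with standard starts [8], where the gradient is small because it is a product of many factors. Here the objective is quadratic and the bound holds on almost all graphs. We know of no earlier superpolynomial lower bound for ABSURDIST.

Section 1 describes the iteration and the starting points.

Section 2 reduces the lower bound to the existence of a suitable matrix norm.

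Section 3 applies the reduction to all sparse systems under sufficiently strong inhibition. It also gives an example where the time is $e^{\Theta(n)}$, while truncation in place of damping takes $O(n)$ steps.

Section 4 constructs the norm for random graphs and proves the main result.

## 1 Update formula and starting points

Let $S(\vec a_{qr},\vec b_{xy})\in[0,1]$ be the similarity between the relations of the pair $(q,r)$ in system $A$ and those of $(x,y)$ in system $B$. As in [1], it equals 1 when both pairs are unrelated. Put
$$(\mathcal SC)(q,x)=\sum_{r\ne q}\sum_{y\ne x}S(\vec a_{qr},\vec b_{xy})\,C(r,y).$$
Without external similarity, the net input at a point $C$ of the cube $Q=[0,1]^{n\times n}$ is
$$N(q,x)=\frac{\beta}{n-1}(\mathcal SC)(q,x)-\frac{\chi}{2(n-1)}\Big(\sum_{r\ne q}C(r,x)+\sum_{y\ne x}C(q,y)\Big).\tag{1}$$
With learning rate $L$, each entry is updated by
$$C_{t+1}=\begin{cases}C_t+LN_t\,(1-C_t)&\text{if }N_t\ge0,\\ C_t+LN_t\,C_t&\text{if }N_t<0.\end{cases}\tag{2}$$
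This damping comes from the interactive activation model [9]. Stability of corners under row and column inhibition in that model was studied in [10].

**Assumptions.**

- $n\ge100$, $\beta>0$, $\chi\ge0$ and $L>0$. We write $\rho=\chi/\beta$.
- $L\chi\le1$. This follows from each of the restrictions (11), (12) and (15) of [1]. It is also necessary for (2) to map $Q$ into itself, since a positive entry can have net input $-\chi$.
- Unless they are called constant, the parameters may change at every step. They may depend on the systems and on the run so far.

Logarithms are natural, and "with high probability" means with probability tending to 1 as $n\to\infty$.

**Notation.** $J$ is the all-ones matrix, $\circ$ is the entrywise product, and $\overline X$ is the mean entry of $X$. The operator $\Pi_1$ replaces each entry by the mean of its row, and $\Pi_2$ by the mean of its column. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ treat a matrix as a vector of $n^2$ entries, while $\|\cdot\|_{\rm op}$ is the spectral norm. We separate the size of an iterate from its shape:
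$$m_t=\overline{C_t},\qquad u_t=C_t/m_t.$$

Call $C_0\in Q$ *$\delta$-balanced* if:

- $0<m_0\le3/5$ and $\|u_0\|_\infty\le2.7$;
- every row and column of $u_0-J$ has root mean square at most $0.6$;
- $\|\Pi_iu_0-J\|_\infty\le\delta$ for $i=1,2$.

A *standard start* is either a constant matrix with entries in $(0,3/5]$, or a uniformly random point of $Q$ drawn independently of the systems.

**Proposition 1.** *A constant standard start is $0$-balanced. The random one is $0.82\sqrt{\log n/n}$-balanced with high probability.*

*Proof.* The first claim is immediate. In the random case, the entries $\xi$ of $2C_0-J$ are independent and satisfy $\mathbb Ee^{v\xi}=\sinh(v)/v\le e^{v^2/6}$. A given row or column mean therefore exceeds $0.818\sqrt{\log n/n}$ in absolute value with probability at most $2n^{-1.003}$. By Hoeffding's inequality, with high probability all row and column means of $\xi^2$ are $1/3+o(1)$, and $2m_0=1+O(\log n/n)$. The last estimate gives $\|u_0-2C_0\|_\infty=O(\log n/n)$, and the three conditions follow. $\square$

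We say that a run *fades for $T$ steps* if, for every integer $0\le t\le T-1$,
$$C_0\ge C_1\ge\dots\ge C_t\ \text{ entrywise},\qquad m_t>0,\qquad \|u_t-u_0\|_\infty\le1/20.$$
Such a run shrinks the matrix while hardly changing its shape. If the start is balanced, these iterates satisfy
$$\|C_t-C_P\|_\infty>1/4\quad\text{for every permutation matrix }C_P.\tag{3}$$
Otherwise $C_t$ would have an entry of at least $3/4$ and mean at most $1/4+1/n\le0.26$, contradicting $\|u_t\|_\infty\le2.75$.

## 2 A general lower bound on the convergence time

Choose a number $s\in[0,1]$, to be thought of as the typical edge similarity, and define the operator $\mathcal E$ by
$$\mathcal SX=sn^2\,\overline X\,J+\mathcal EX.$$
Fix a $\delta$-balanced start. Consider a linear space of matrices that contains $J$ and $u_0$ and is closed under $\circ$, $\Pi_1$, $\Pi_2$ and $\mathcal E$. We call a norm $\|\cdot\|$ on this space *$\Lambda$-adapted* if, for $i=1,2$:

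- (A1) $\|X\|_\infty\le\|X\|$, $\ \|J\|=1$, and $\|X\circ Y\|\le\|X\|\,\|Y\|$;
- (A2) $\|\Pi_iX\|\le2\|X\|$ and $\|\Pi_i((u_0-J)\circ X)\|\le\frac23\|X\|$;
- (A3) $\|u_0\|\le3$ and $\|\Pi_iu_0-J\|\le\delta/0.9$;
- (A4) $\|\mathcal EX\|\le\Lambda\|X\|$.

The next proposition compares two rates. Excess inhibition shrinks the matrix at a rate $\gamma$, while its shape changes at a much smaller rate $\lambda$. Under (2), both motions slow down in proportion to the size of the matrix. The size therefore becomes exponentially small in $\gamma/\lambda$ before the shape can change much.

**Proposition 2.** *Suppose the start is $\delta$-balanced and a $\Lambda$-adapted norm exists. Let $\rho_*>sn$, and put*
$$\gamma=1-\frac{sn}{\rho_*},\qquad\lambda=\frac1n\Big(1+\frac\Lambda{\rho_*}\Big).$$
*If $\delta\le\min(0.63\gamma,\,1/5000)$, then every run with $\rho_t\ge\rho_*$ at all steps fades for*
$$T=\exp\Big(10^{-6}\,\frac\gamma\lambda\Big)=\exp\Big(10^{-6}\,\frac{n(\rho_*-sn)}{\rho_*+\Lambda}\Big)\tag{4}$$
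*steps.*

*Proof.* There is nothing to prove if $T<2$, so we may assume $\lambda\le2\cdot10^{-6}\gamma$. Define the row and column imbalances
$$a_t=\Pi_1u_t-J,\qquad b_t=\Pi_2u_t-J,\qquad z_t=\max(\|a_t\|,\|b_t\|),$$
and put $\zeta=\max(z_0,480\lambda)$. By (A3), $z_0\le1/4500$ and $\zeta\le\min(0.7\gamma,10^{-3})$.

We prove by induction on $t\le T-1$ that the iterates are nonnegative, nonzero and nonincreasing, that they lie in the normed space, and that
$$\|u_t-u_0\|\le1/20,\qquad z_t\le\zeta.\tag{5}$$
Assume this up to step $t$, where $t+2\le T$. Parts (i) and (ii) below apply to each of the steps $0,\dots,t$. In them we omit the index and mark the next value by $+$.

*(i) One step.* Put
$$g=1-\frac{sn}\rho\in[\gamma,1],\qquad \phi=\frac un+\frac{\mathcal Eu}{\rho n},\qquad w=\phi-\frac{a+b}2.$$
The bracket in (1) is $n\Pi_1C+n\Pi_2C-2C$, so
$$LN=h\,(w-gJ),\qquad\text{where } h=\frac{L\chi nm}{n-1}\le1.02\,m\le0.62.$$
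Since $\|u\|\le4$, we have $\|\phi\|\le4\lambda$ and
$$\|w\|\le z+4\lambda\le\min(3\gamma/4,\ 0.01).$$
All net inputs are therefore negative, and (2) reads
$$C^+=C\circ\big((1-hg)J+hw\big).$$
This matrix lies in the normed space, and each multiplier lies in $[0.37,1)$.

Let $\mu=\overline{u\circ w}$. As $u\ge0$ has mean 1, we have $|\mu|\le\|w\|$. Put
$$k=\frac h{1-h(g-\mu)},\qquad\text{so that}\quad 0<k\le3m\le2.$$
Taking the mean of $C^+$ and dividing by it gives
$$\frac m{m^+}=1+k(g-\mu)\ge1+\frac{k\gamma}4,\qquad u^+=u+k\,u\circ(w-\mu J).\tag{6}$$
The second formula is the usual replicator form of a multiplicative update.

*(ii) The imbalances contract.* The matrix $a$ is constant along rows, $b$ is constant along columns, and both have mean zero. Hence $\Pi_1b=0$ and
$$\Pi_1(u\circ a)=a+a\circ a,$$
$$\Pi_1(u\circ b)=\Pi_1((u_0-J)\circ b)+\Pi_1((u-u_0)\circ b),$$
$$\mu=\overline{u\circ\phi}-\tfrac12\,\overline{a\circ a}-\tfrac12\,\overline{b\circ b}.$$
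It follows that $\|\Pi_1(u\circ b)\|\le(\frac23+\frac1{10})z$ and $|\mu|\le z^2+4\lambda$. Applying $\Pi_1$ to the second formula in (6),
$$a^+=\Big(1-\frac k2\Big)a+k\Big(\Pi_1(u\circ\phi)-\tfrac12\,a\circ a-\tfrac12\Pi_1(u\circ b)-\mu(J+a)\Big).$$
The same calculation applies to $b^+$. Using $k\le2$, $\|J+a\|\le2$ and $z\le10^{-3}$, we obtain
$$z^+\le\Big(1-\frac k2\Big)z+k\Big(\frac z3+\frac z{20}+\frac52z^2+40\lambda\Big)\le\Big(1-\frac k{12}\Big)z+40k\lambda.\tag{7}$$
In particular, $z^+\le\zeta$.

*(iii) The steps $k$ accumulate only logarithmically.* Let $\tau_j=\sum_{i<j}k_i$. Since $k_j\gamma\le2$, we have $1+k_j\gamma/4\ge e^{k_j\gamma/5}$. Thus (6) gives
$$k_j\le3m_j\le2e^{-\gamma\tau_j/5}\qquad(j\le t),$$
and consequently
$$e^{\gamma\tau_{j+1}/5}-e^{\gamma\tau_j/5}\le e^{\gamma\tau_j/5}\,\frac{k_j\gamma}4\le1.$$
Summing yields $e^{\gamma\tau_{t+1}/5}\le t+2\le T$. By (4), $\lambda\tau_{t+1}\le5\cdot10^{-6}$.

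*(iv) The shape barely moves.* Summing (7) gives
$$\sum_{j\le t}k_jz_j\le12z_0+480\lambda\tau_{t+1}.$$
By (6), $\|u_{j+1}-u_j\|\le8k_j(z_j+4\lambda)$. Therefore
$$\|u_{t+1}-u_0\|\le96z_0+3872\,\lambda\tau_{t+1}\le0.022+0.02<1/20.$$
This establishes (5) at step $t+1$. The proposition follows from (A1). $\square$

## 3 Sparse concept systems

For sparse systems the entrywise maximum norm suffices. The systems in this section may have any number of weighted or directed relations.

**Proposition 3.** *With high probability, a standard start has the following property. Let $A$ and $B$ be any systems in which each concept is related, in either direction, to at most $D$ others. Every run with $\rho_t\ge\rho_*\ge n+2\sqrt{n\log n}$ at all steps fades for*
$$\exp\Big(10^{-6}\,\frac{n(\rho_*-n)}{\rho_*+2(D+1)n}\Big)$$
*steps.*

*Proof.* The norm $\|\cdot\|_\infty$ satisfies (A1)–(A3), the second part of (A2) by Cauchy–Schwarz. Take $s=1$. The coefficient of $X(r,y)$ in $(\mathcal EX)(q,x)$ lies in $[-1,0]$. It vanishes unless $r$ equals or is related to $q$, or $y$ equals or is related to $x$. So (A4) holds with $\Lambda=2(D+1)n$. Finally, $\gamma\ge(2-o(1))\sqrt{\log n/n}$, so Propositions 1 and 2 apply. $\square$

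For bounded $D$ and $\rho_*=2n$, the bound is $e^{\Omega(n)}$. Taking $D=n-1$ shows that $\rho_*\ge n^2$ forces $e^{\Omega(n)}$ steps on every pair of systems. Section 4 of [1] conjectures that strong inhibition places the global maximum at a permutation matrix. Very strong inhibition thus has an exponential cost in time.

**Example 1.** This example shows that a fading run can go on to converge, and that the order of the exponent in Proposition 2 cannot be raised in general.

Take systems without relations, so that $S\equiv1$. Let $\beta=1$, $\chi=2n$, $L=1/(3n)$ and $C_0=(I+J)/2$, where $I$ is the identity. This start is $0$-balanced. Proposition 2, with the norm just used, shows that the run fades for $e^{\Omega(n)}$ steps.

All diagonal entries have a common value $x$, and all other entries a common value $y$. Their net inputs, multiplied by $L$, are respectively
$$p=\frac{x-(n+2)y}{3n},\qquad p'=-\frac{(n+2)x+(n^2-n-3)y}{3n(n-1)}\le-\frac x{3n}-0.3y.$$
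If $y\le x/2$, then
$$p-p'=\frac{(2n+1)(x-y)}{3n(n-1)}\ge\frac x{3n}.$$

While $p<0$, the ratio $y/x$ is multiplied by $(1+p')/(1+p)\le1-x/(3n)$. It therefore falls by at least $y/(3n)$ per step, starting from $1/2$, so the values of $y$ in this phase sum to at most $3n/2$. Meanwhile $x$ is multiplied by $1+p\ge1-y/2\ge e^{-y}$.

Once $p\ge0$, it stays so, because $x$ no longer falls and $y$ keeps falling. Hence $x\ge e^{-3n/2}$ at all times. The bound on $p'$ shows that $y\to0$, and that $y\le e^{-2n}$ after $\lceil6n^2e^{3n/2}\rceil$ steps. From then on $p\ge x/(6n)$, so $x$ passes $3/4$ within $O(n^2)$ further steps and tends to 1. The run converges to $I$, and first comes within $1/4$ of it after $e^{\Theta(n)}$ steps.

Now replace (2) by truncation of $C_t+LN_t$ to $[0,1]$, the other scheme considered in [1]. Then $y_t\le0.7^t/2$. The total decrease of $x$ is at most $0.34\sum_ty_t<2/3$, so $x\ge1/3$. It follows that $y$ reaches 0 in $O(\log n)$ steps. After that, $x$ is multiplied by $1+1/(3n)$ until it reaches 1. This run arrives exactly at $I$ in $O(n)$ steps.

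## 4 Random graphs

Now let $A$ and $B$ each have one unweighted undirected relation. Let $\sigma$ and $\sigma'$ be their signed adjacency matrices, with $+1$ for an edge, $-1$ for a non-edge and 0 on the diagonal. The edge similarity is then
$$S(\vec a_{qr},\vec b_{xy})=\tfrac12\,(1+\sigma_{qr}\sigma'_{xy}).$$

By a *random pair of graphs* we mean that the vectors $(\sigma_{qr},\sigma'_{qr})$, $q<r$, are independent, and that each of their coordinates is a uniform sign. This covers $B=A$, a noisy copy of $A$, and an independent $B$. Relabelling $B$ makes no difference, since the standard starts are invariant in distribution. By [11], with high probability
$$\|\sigma\|_{\rm op}\le3\sqrt n,\qquad\|\sigma'\|_{\rm op}\le3\sqrt n.\tag{8}$$

With $s=1/2$, we have
$$\mathcal EX=\tfrac12\big(\sigma X\sigma'+X-n\Pi_1X-n\Pi_2X\big).\tag{9}$$

### 4.1 An adapted norm

In the norm $\|\cdot\|_\infty$, the operator (9) has size of order $n^2$, which is too large. We need cancellation in $\sigma X\sigma'$, even though $X$ depends on the graphs through a very long run. We obtain it by bounding, all at once, the expressions that any fading run could form.

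Expanding an iteration over trees and estimating moments is a known method for random matrices [12, 13]. Here we use moments only for trees of logarithmic size. A deterministic argument extends the bound to all trees, and this produces a norm.

**Proposition 4.** *Fix a $\delta$-balanced start, and let $\Gamma=200\sqrt{n\log n}$. With high probability, uniformly in the start, a random pair of graphs has a $\Gamma^2$-adapted norm for $s=1/2$.*

*Proof.* Let $\theta=0.9$. Consider the seven *fixed* operators sending $X$ to
$$\tfrac13\,u_0\circ X,\qquad\theta\,\Pi_iX,\qquad\tfrac32\,\Pi_i((u_0-J)\circ X),\qquad\tfrac\theta\delta\,(\Pi_iu_0-J)\circ X\qquad(i=1,2),$$
omitting the last two if $\delta=0$. Each has norm at most $\theta$ for both $\|\cdot\|_\infty$ and $\|\cdot\|_2$. For the third type, this is Cauchy–Schwarz on each row or column. Add the two *random* operators $X\mapsto\sigma X/\Gamma$ and $X\mapsto X\sigma'/\Gamma$.

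Let $F$ be a rooted tree whose edges are labelled by these operators, and let $|F|$ be its number of edges. Define a matrix $G_F$ recursively. A single vertex gives $J$. If the edges at the root have labels $O_1,\dots,O_d$ and lead to subtrees $F_1,\dots,F_d$, then
$$G_F=(O_1G_{F_1})\circ\dots\circ(O_dG_{F_d}).$$
Put $k_0=\lceil10\log n\rceil$, so that $\theta^{k_0}\le1/n$.

*(i) Small trees.* We claim that, with high probability,
$$\|G_F\|_\infty\le\theta^{|F|}\quad\text{whenever }|F|\le k_0.\tag{10}$$
This is clear for trees without random edges. Suppose $F$ has $j\ge1$ random edges. Put $p=2\lceil k_0/j\rceil$ and $\ell=pj$, so that $2k_0\le\ell\le4k_0\le44\log n$.

The power $G_F(q,x)^p$ is the $(q,x)$ entry of the matrix of the tree formed by joining $p$ copies of $F$ at their roots. Expand it as a sum over assignments of matrix positions to the vertices, with $(q,x)$ at the root. Each term is a product of operator coefficients, one for each edge.

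In a nonzero term, a random edge changes one index from some $r$ to some $r'\ne r$. It contributes $\sigma_{rr'}/\Gamma$ or $\sigma'_{rr'}/\Gamma$, and we say that it *uses* the pair $\{r,r'\}$. The product of the signs has expectation zero if some pair is used exactly once. In all cases its expectation has absolute value at most 1.

Order the edges so that ancestors come first, and call a random edge *fresh* if its pair has not been used before. A term with nonzero expectation has at most $\ell/2$ fresh edges. Fix the set of fresh edges, in one of at most $2^\ell$ ways, and assign the positions in order. Given the earlier positions:

- a fixed edge has total absolute coefficient at most $\theta$;
- a fresh edge has at most $n$ choices for the child's position;
- any other random edge has at most $\ell$ choices.

Since $\ell\le n$ for large $n$,
$$\mathbb E\,G_F(q,x)^p\le\theta^{p(|F|-j)}\,2^\ell\,(n\ell)^{\ell/2}\,\Gamma^{-\ell}.$$
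As $p$ is even, Markov's inequality gives
$$\Pr\big(|G_F(q,x)|>\theta^{|F|}\big)\le\Big(\frac{2\sqrt{n\ell}}{\theta\Gamma}\Big)^\ell\le0.075^{\,2k_0}.$$
There are at most $4^k9^k$ labelled trees with $k$ edges. So (10) fails with probability at most $2n^2(36\cdot0.075^2)^{k_0}\le2n^{-8}$.

*(ii) All trees.* Assume (8) and (10). None of the operators then increases $\|\cdot\|_2$. We show by induction on $|F|$ that
$$\|G_F\|_2\le1\quad\text{whenever }|F|\ge k_0.$$
For $|F|=k_0$, this follows from (10) and $\|G_F\|_2\le n\|G_F\|_\infty$.

Let $|F|>k_0$. If the root has one edge, apply the induction hypothesis to the subtree below it. Otherwise $G_F$ is the entrywise product of the matrices of its branches, a branch being a root edge together with its subtree. Each factor has entries bounded by 1 in absolute value, by (10) or by induction. If some branch has at least $k_0$ edges, its factor has 2-norm at most 1, and so does the product. If none does, (10) gives $\|G_F\|_\infty\le\theta^{|F|}\le1/n$, which also suffices.

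We conclude that $\|G_F\|_\infty\le1$ for every tree $F$.

*(iii) The norm.* On the linear span of the matrices $G_F$, define
$$\|X\|=\inf\Big\{\sum_i|c_i|\ :\ X=\sum_ic_iG_{F_i}\Big\},$$
the sums being finite. By (ii), this dominates $\|X\|_\infty$, so it is a norm and $\|J\|=1$. The family of the $G_F$ is closed under entrywise products and under all the labelling operators. Hence the norm is submultiplicative and none of those operators increases it. This gives (A1)–(A3). Finally, by (9),
$$\|\mathcal EX\|\le\tfrac12(\Gamma^2+1+4n)\|X\|\le\Gamma^2\|X\|.\qquad\square$$

### 4.2 Permutation matrices

Proposition 2 becomes weak when $\rho$ is close to $n/2$. We now show that such values of $\rho$ rule out every permutation matrix as a limit.

We use Talagrand's inequality [14, Theorem 2.1.13]: if $f$ is a convex $K$-Lipschitz function of independent uniform signs, then
$$\Pr(|f-\mathbb Ef|\ge v)\le c_1e^{-c_2v^2/K^2}\tag{11}$$
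with absolute constants $c_1,c_2>0$. In particular, $\operatorname{Var}f=O(K^2)$. We also use $\mathbb E\|X\|_{\rm op}^2=O(n)$ for a matrix $X$ of independent uniform signs with at most $n$ rows and columns [14, Section 2.3].

**Proposition 5.** *With high probability, a random pair of graphs has the following property. For every $\rho\le n/2+\frac23\sqrt{n\log n}$, no permutation matrix is a fixed point of (2).*

*Proof.* Let $P$ be a permutation, with matrix $C_P(q,x)=1$ exactly when $x=P(q)$. For $x\ne P(q)$, the net input at $C_P$ satisfies
$$\frac{n-1}\beta\,N(q,x)=\frac{n-2}2+\frac12W(q,x)-\rho,\qquad W(q,x)=\sum_r\sigma_{qr}\sigma'_{xP(r)}.\tag{12}$$
As observed in [1], one positive input of this kind prevents convergence to $C_P$: it moves a zero entry. We find such an input for every $P$.

Let $d=\lfloor n/\log n\rfloor$, and fix disjoint vertex sets $U,V$ of size $d$. Given $P$, put $Z=U\cup V\cup P^{-1}(U\cup V)$. The restriction of $W$ to $U\times V$ is $XY^{\mathsf T}+R$, where
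$$X=(\sigma_{qr})_{q\in U,\,r\notin Z},\qquad Y=(\sigma'_{xP(r)})_{x\in V,\,r\notin Z},$$
and $R$ collects the terms with $r\in Z$. For $r\notin Z$, neither $r$ nor $P(r)$ lies in $U\cup V$. So $X$, $Y$ and $R$ depend on disjoint sets of vertex pairs. They are independent, and $X$ and $Y$ consist of independent uniform signs.

Let $H$ be the set of $(q,x)\in U\times V$ with $x\ne P(q)$ and $|R(q,x)|\le12\sqrt n$. Under (8), $\|R\|_2^2\le9n\cdot d|Z|\le36nd^2$, which implies $|H|\ge d^2/2$.

Condition only on $R$, at any value for which $|H|\ge d^2/2$. Put $\xi=1.35\sqrt{n\log n}$ and
$$f(X,Y)=\Big(\sum_{(q,x)\in H}\max\big(0,\ (XY^{\mathsf T})(q,x)-\xi\big)^2\Big)^{1/2}.$$
This function is convex in each argument. It is $\|Y\|_{\rm op}$-Lipschitz in $X$ and $\|X\|_{\rm op}$-Lipschitz in $Y$. Its average $f_1(Y)=\mathbb E_Xf$ is therefore convex and $O(\sqrt n)$-Lipschitz. By (11),
$$\operatorname{Var}f=\mathbb E_Y\operatorname{Var}_Xf+\operatorname{Var}f_1=O(n).$$

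Each entry of $XY^{\mathsf T}$ is a sum of $(1-o(1))n$ independent signs. By Stirling's formula, it exceeds $\xi+\sqrt n$ with probability $n^{-1.35^2/2+o(1)}\ge n^{-0.92}$. For large $n$ it follows that $\mathbb Ef^2\ge n^{2.07}$, and hence $\mathbb Ef\ge2n^{1.03}$.

By (11), $f_1(Y)<n^{1.03}$ has probability $\exp(-\Omega(n^{1.06}))$. For each $Y$ with $f_1(Y)\ge n^{1.03}$ and $\|Y\|_{\rm op}\le3\sqrt n$, the same bound holds for the probability over $X$ that $f=0$. Thus, for each $P$, the probability that (8) holds and $f=0$ is $\exp(-\Omega(n^{1.06}))$.

Take a union bound over the $n!$ permutations. With high probability, every $P$ has a pair $x\ne P(q)$ with $W(q,x)>\xi-12\sqrt n$. Since $1.35/2>2/3$, the input (12) is then positive for large $n$. $\square$

### 4.3 The convergence time

**Proposition 6 (main result).** *There is an absolute constant $c>0$ with the following property. Take a random pair of graphs and a standard start. With high probability, the statements below hold simultaneously for all runs of (1)–(2) under the assumptions of Section 1.*

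1. *If $\rho_t\ge n/2+\Delta$ at all steps, where $\Delta\ge\frac23\sqrt{n\log n}$, then the run fades for $\exp\big(c\min(n,\Delta/\log n)\big)$ steps. For a constant start, this holds for every $\Delta>0$.*
2. *If the parameters are constant, then either the run does not converge to a permutation matrix, or $\|C_t-C_P\|_\infty>1/4$ for all permutations $P$ and all $t\le\exp\big(c\sqrt{n/\log n}\big)$.*

*Proof.* Work on the events of Propositions 1, 4 and 5, applying Proposition 4 conditionally on the start. None of these events depends on the parameters.

For part 1, take $s=1/2$ and $\rho_*=n/2+\Delta$. For the random start, $\gamma\ge(4/3-o(1))\sqrt{\log n/n}$. Since $0.63\cdot4/3>0.82$, the condition on $\delta$ in Proposition 2 holds for large $n$. For a constant start it holds for every $\Delta>0$, as $\delta=0$. The exponent in (4) is
$$10^{-6}\,\frac{n\Delta}{\Delta+n/2+40000\,n\log n}=\Omega\big(\min(n,\Delta/\log n)\big).$$

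For part 2, the map (2) is continuous, so a limit of the run is a fixed point. If that limit is a permutation matrix, Proposition 5 gives $\rho>n/2+\frac23\sqrt{n\log n}$. Apply part 1 and (3), reducing $c$ if necessary. $\square$

## 5 Conclusions

The geometric convergence proved in [1] describes only the end of a run. Without external similarity, a standard start on a random pair of graphs meets an earlier obstacle. Any constant inhibition strong enough to hold a permutation matrix in place first drives the whole matrix towards zero, where the damping makes progress superpolynomially slow. This delays wrong translations as well as right ones, so it is separate from the difficulty of having many local maxima.

The report [1] asks whether varying $\chi/\beta$ during a run would help. By Proposition 6, in our setting it is necessary for fast convergence to a permutation matrix. From a constant start, a run that comes within $1/4$ of a permutation matrix in polynomially many steps must at some step use $\chi/\beta\le n/2+O(\log^2n)$. To make that matrix a fixed point, it needs $\chi/\beta>n/2+\frac23\sqrt{n\log n}$.

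The constants have not been optimized, and the bounds are asymptotic. We have a matching upper bound on the order of the exponent only in Example 1. The bounds do not cover nonzero external similarity or truncation. They also concern the approach of the matrix itself to a permutation, and do not exclude recovering an isomorphism by rounding small differences between early entries. Such rounding succeeds for a related multiplicative method on isomorphic Gaussian-weighted graphs [15].
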